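\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[all]{xy}

\newcommand{\Sets}{\mathbf{Sets}}
\newcommand{\Ninf}{\mathbb{N}_\infty}
\newcommand{\sem}[1]{\llbracket#1\rrbracket}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\begin{document}

\title{Soundness of Categorical Ranking Functions\\
by Joins of Ranking Arrows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Ranking arrows}, due to Urabe, Hara and Hasuo, are certificates for least
fixed-point properties of coalgebras. They take values in a \emph{corecursive
algebra} on a complete lattice, subject to monotonicity conditions, and a
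join-preserving lax homomorphism turns these values into truth values. Their
soundness was proved by two transfinite iterations and a transfinite induction.
We prove the same theorem, under the same assumptions, from one elementary
observation: the join of the ranking arrows whose truth values lie below a given
pre-fixed point is a coalgebra-algebra homomorphism. Corecursiveness then makes
this join independent of the pre-fixed point, and soundness follows. The proof
uses no ordinals and no Galois connection, and it quotes no fixed-point theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Backgrounds}

\subsubsection{Ranking Functions}
A liveness property promises that a goal is eventually met. In the transition
system
\begin{equation}\label{eq:system}
\xymatrix{*+[F]{x_1} & x_0 \ar[l] \ar[r] & x_2 \ar@(ur,dr)[]}
\end{equation}
let the goal be the accepting state $x_1$. It can be reached from $x_0$ but not
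from $x_2$. A \emph{ranking function}~\cite{Floyd} certifies reachability by
labeling the states with elements of $\Ninf=\mathbb{N}\cup\{\infty\}$, so that
every non-accepting state with a finite label has a successor with a smaller
one. The labeling $[x_0\mapsto1,x_1\mapsto0,x_2\mapsto\infty]$ is an example.
The method is \emph{sound}: the goal is reachable from every state with a finite
label.

\subsubsection{Ranking Arrows}
Urabe, Hara and Hasuo~\cite{UHH} gave a categorical form to this method, one
that also covers games and probabilistic systems. Their data are as follows.
\begin{equation}\label{eq:diagram}
\vcenter{\xymatrix@C=3.2em{
FX \ar[r]^{Fb} & FR \ar[r]^{Fq} \ar[d]_{r} & F\Omega \ar[d]^{\sigma}\\
X \ar[u]^{c} \ar[r]_{b} & R \ar[r]_{q} & \Omega}}
\end{equation}
The coalgebra $c$ is a system and the algebra $\sigma$ is a modality. Together
they determine a least fixed-point property $\sem{\mu\sigma}_c\colon X\to\Omega$.
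The corecursive algebra $r$ takes the place of $\Ninf$, and $q$ reads a rank as
a truth value. A \emph{ranking arrow} is an arrow $b$ with
$b\sqsubseteq r\circ Fb\circ c$. The main theorem of~\cite{UHH}, Thm.~III.12
there, is \emph{soundness}. Under the assumptions recalled in
\S\ref{sec:prelim}, every ranking arrow satisfies
\[
q\circ b\;\sqsubseteq\;\sem{\mu\sigma}_c\,.
\]

\subsubsection{Known Routes to Soundness}
The proof in~\cite{UHH} iterates $\Phi_{c,r}\colon u\mapsto r\circ Fu\circ c$
transfinitely, first from $b$ and then from $\bot$. A cardinality argument in
the style of Cousot and Cousot~\cite{CC} shows that both sequences stabilize,
and corecursiveness identifies their limits. A transfinite induction then bounds
the image of the second sequence under $q$.

A shorter route is known when $q$ is the identity. One puts $b$ below the
greatest fixed point of $\Phi_{c,r}$ by the Knaster--Tarski theorem, passes to
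the least fixed point by uniqueness, and compares the latter with
$\sem{\mu\sigma}_c$. See Takisaka et al.~\cite[\S6]{TOUH} and Kura, Unno and
Tsukada~\cite[\S1]{KUT}; the pattern is already visible in
\cite[Rem.~III.14 and III.16]{UHH}. For general $q$, the last comparison is the
$\mu$-fusion law of the fixed-point calculus~\cite{MPC,Backhouse}. We call this
combination the \emph{fusion route}. It is the simplest proof that we know how
to assemble from the literature.

\subsection{Contributions}
We give a simpler proof of the soundness theorem, with its statement unchanged.
Both known routes construct the least fixed point of $\Phi_{c,r}$ and then need
a separate argument to carry it along $q$. We remove both steps by building the
desired bound into a set of ranking arrows.

Let $m\colon X\to\Omega$ satisfy $\sigma\circ Fm\circ c\sqsubseteq m$, and let
$s_m$ be the join of all ranking arrows $u$ with $q\circ u\sqsubseteq m$.
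\begin{itemize}
\item The arrow $s_m$ is a fixed point of $\Phi_{c,r}$. The verification is
Tarski's argument~\cite{Tarski} with one extra inequality carried along, and we
give it in full.
\item Since $r$ is corecursive, $s_m$ \emph{does not depend on $m$}.
\end{itemize}
Hence the bound $m=\sem{\mu\sigma}_c$ excludes no more ranking arrows than the
vacuous bound $m=\top$ does. This is soundness.

The contribution is this arrangement of the proof. The theorem and all the
notions in it come from~\cite{UHH}. Earlier uses of the order-theoretic
ingredients are credited in Rem.~\ref{rem:related}.

\subsection{Organization of this Paper}
The definitions are collected in \S\ref{sec:prelim}, with transition systems as
a running example. The whole proof is in \S\ref{subsec:proof}. We compare it
with the known routes in \S\ref{sec:comparison} and close in
\S\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

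For a poset $A$ and a set $X$, the set $A^X$ of functions is ordered pointwise.
If $A$ is a complete lattice then so is $A^X$, with pointwise joins. For an
endofunction $f$ of a poset, an element $l$ is \emph{pre-fixed} if
$f(l)\sqsubseteq l$ and \emph{post-fixed} if $l\sqsubseteq f(l)$. We drop the
subscripts of orders when the types determine them. A functor
$F\colon\Sets\to\Sets$ is fixed throughout.

\subsection{Categorical Preliminaries}

\begin{definition}[$\Phi_{c,a}$]
A \emph{coalgebra} $c\colon X\to FX$ and an \emph{algebra} $a\colon FA\to A$
induce the function
\[
\Phi_{c,a}\colon A^X\to A^X,\qquad \Phi_{c,a}(u)=a\circ Fu\circ c\,.
\]
Its fixed points are the \emph{coalgebra-algebra homomorphisms} from $c$ to $a$.
\end{definition}

\begin{definition}[corecursive algebra, \cite{CUV}]
We call $r\colon FR\to R$ \emph{corecursive} when $\Phi_{c,r}$ has exactly one
fixed point for every coalgebra $c$.
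\end{definition}

\subsection{Modalities and Least Fixed-Point Properties}

\begin{assumption}[{\cite[Asm.~III.7]{UHH}}]\label{asm}
The truth values form a complete lattice $(\Omega,\sqsubseteq_\Omega)$. The
\emph{modality} is an algebra $\sigma\colon F\Omega\to\Omega$ such that
$\Phi_{c,\sigma}$ is monotone for every coalgebra $c$.
\end{assumption}

\begin{definition}[$\sem{\mu\sigma}_c$]
The \emph{least fixed-point property} $\sem{\mu\sigma}_c\colon X\to\Omega$ of a
coalgebra $c\colon X\to FX$ is the least fixed point of
$\Phi_{c,\sigma}$.\footnote{The statement of soundness presupposes that this
exists. The standard reason~\cite{Tarski} is as follows. Let $p$ be the meet of
all pre-fixed points. Each pre-fixed $m$ satisfies
$\Phi_{c,\sigma}(p)\sqsubseteq\Phi_{c,\sigma}(m)\sqsubseteq m$, so
$\Phi_{c,\sigma}(p)\sqsubseteq p$. Then $\Phi_{c,\sigma}(p)$ is pre-fixed too,
so $p\sqsubseteq\Phi_{c,\sigma}(p)$. Thus $p$ is a fixed point, and it is below
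all the others.}
\end{definition}

\subsection{Ranking Domains and Ranking Arrows}

\begin{definition}[ranking domain, {\cite[Def.~III.10]{UHH}}]\label{def:domain}
Under Asm.~\ref{asm}, a \emph{ranking domain} $(r,q,\sqsubseteq_R)$ consists of
an algebra $r\colon FR\to R$, a function $q\colon R\to\Omega$ and a partial
order $\sqsubseteq_R$ on $R$ such that:
\begin{enumerate}
\item\label{c:lax} $q\circ r\sqsubseteq\sigma\circ Fq$;
\item\label{c:mono} $(R,\sqsubseteq_R)$ is a complete lattice, and $\Phi_{c,r}$
is monotone for every coalgebra $c$;
\item\label{c:join} $q(\bigsqcup K)=\bigsqcup_{a\in K}q(a)$ for every
$K\subseteq R$ (in particular $q$ is monotone and $q(\bot)=\bot$); and
\item\label{c:corec} $r$ is corecursive.
\end{enumerate}
\end{definition}

\begin{definition}[ranking arrow, {\cite[Def.~III.11]{UHH}}]
A \emph{ranking arrow} for $c\colon X\to FX$ is a function $b\colon X\to R$ with
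$b\sqsubseteq\Phi_{c,r}(b)$.
\end{definition}

\begin{example}\label{ex:ts}
Let $FX=\mathcal{P}X\times\{0,1\}$. A coalgebra is a transition system:
$c(x)=(A,t)$ says that $A$ is the set of successors of $x$, and $t=1$ marks $x$
as accepting. Let $\Omega=\{0\sqsubseteq1\}$, and put $\sigma(A,t)=1$ iff $t=1$
or $1\in A$. Then $\sem{\mu\sigma}_c(x)=1$ iff an accepting state is reachable
from $x$.

Let $R=\Ninf$ with the reverse of the usual order, so that joins are minima and
$\bot=\min\emptyset=\infty$. Put $q(n)=1$ iff $n<\infty$, and
\[
r(A,1)=0,\qquad r(A,0)=1+\min A\,.
\]
Cond.~\ref{c:mono} is clear. Cond.~\ref{c:lax} and~\ref{c:join} hold because a
subset of $\Ninf$ has a finite minimum iff it has a finite element. For
Cond.~\ref{c:corec}, the distance to the accepting states is a fixed point of
$\Phi_{c,r}$. It is the only one: for any fixed point $u$, induction on
$n\in\mathbb{N}$ shows that $u(x)\le n$ iff an accepting state is reachable from
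$x$ in at most $n$ steps. The ranking arrows are the ranking functions of
\S\ref{sec:intro}.
\end{example}

\section{Soundness of Ranking Arrows}\label{sec:soundness}

\subsection{The Theorem and Its Proof}\label{subsec:proof}

\begin{theorem}[soundness, {\cite[Thm.~III.12]{UHH}}]\label{thm:sound}
Under Asm.~\ref{asm}, let $(r,q,\sqsubseteq_R)$ be a ranking domain. Then every
ranking arrow $b\colon X\to R$ for a coalgebra $c\colon X\to FX$ satisfies
\[
q\circ b\;\sqsubseteq\;\sem{\mu\sigma}_c\,.
\]
\end{theorem}

For $m\colon X\to\Omega$ we define
\begin{align*}
B_m&=\{\,u\in R^X\mid u\sqsubseteq\Phi_{c,r}(u)
      \text{ and } q\circ u\sqsubseteq m\,\}\,,\\
s_m&=\textstyle\bigsqcup B_m\,.
\end{align*}
Since $q$ preserves joins (Cond.~\ref{c:join}), we have
\begin{equation}\label{eq:bound}
q\circ s_m\;=\;\textstyle\bigsqcup_{u\in B_m}q\circ u\;\sqsubseteq\; m\,.
\end{equation}
The following lemma does not use corecursiveness.

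\begin{lemma}\label{lem:join}
Assume Asm.~\ref{asm} and Cond.~\ref{c:lax}--\ref{c:join}. If
$\Phi_{c,\sigma}(m)\sqsubseteq m$, then $s_m$ is a fixed point of $\Phi_{c,r}$.
\end{lemma}

\begin{proof}
Put $s'=\Phi_{c,r}(s_m)$. By Cond.~\ref{c:mono}, every $u\in B_m$ satisfies
$u\sqsubseteq\Phi_{c,r}(u)\sqsubseteq s'$. Hence $s_m\sqsubseteq s'$, and
applying $\Phi_{c,r}$ to this gives $s'\sqsubseteq\Phi_{c,r}(s')$. Moreover,
\begin{align*}
q\circ s'
&=q\circ r\circ Fs_m\circ c\\
&\sqsubseteq\sigma\circ F(q\circ s_m)\circ c
   &&\text{(by Cond.~\ref{c:lax})}\\
&\sqsubseteq\sigma\circ Fm\circ c
   &&\text{(by (\ref{eq:bound}) and Asm.~\ref{asm})}\\
&\sqsubseteq m
   &&\text{($m$ is pre-fixed).}
\end{align*}
Thus $s'\in B_m$, and so $s'\sqsubseteq s_m$.
\end{proof}

\begin{proof}[Proof (Thm.~\ref{thm:sound})]
Both $m=\sem{\mu\sigma}_c$ and the greatest element $\top$ of $\Omega^X$ are
pre-fixed points of $\Phi_{c,\sigma}$. By Lem.~\ref{lem:join}, $s_m$ and
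$s_\top$ are fixed points of $\Phi_{c,r}$. They are equal by
Cond.~\ref{c:corec}. Since $b\in B_\top$, monotonicity of $q$
and~(\ref{eq:bound}) give
\[
q\circ b\;\sqsubseteq\;q\circ s_\top\;=\;q\circ s_m\;\sqsubseteq\;m\,.\qedhere
\]
\end{proof}

\subsection{The Role of Corecursiveness}
Cond.~\ref{c:corec} was used only to equate two explicit homomorphisms out of
the given coalgebra $c$. In its absence, an unsound certificate forces these two
to differ.

\begin{example}
Consider the system~(\ref{eq:system}) in the setting of Example~\ref{ex:ts}, and
list functions by their values at $x_0,x_1,x_2$. Here
$m=\sem{\mu\sigma}_c=(1,1,0)$ and
\[
s_m=s_\top=(1,0,\infty)\,.
\]
Now drop the summand $1$ from the definition of $r$.
Cond.~\ref{c:lax}--\ref{c:join} still hold, and Lem.~\ref{lem:join} yields the
distinct homomorphisms
\[
s_m=(0,0,\infty),\qquad s_\top=(0,0,0)\,.
\]
The second one wrongly certifies that $x_1$ is reachable from~$x_2$.
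\end{example}

\section{Comparison with the Known Routes}\label{sec:comparison}

Lem.~\ref{lem:join} replaces all the transfinite reasoning in~\cite{UHH}: the
two ordinal-indexed sequences, the results that make them stabilize
(Thm.~II.18.2 and Lem.~III.13 there), and the induction over zero, successor and
limit ordinals.

The fusion route is also free of ordinals, so it is the more demanding
comparison. It is brief if the Knaster--Tarski theorem and $\mu$-fusion are
quoted, but those results then do the work. With their proofs included, and with
$m=\sem{\mu\sigma}_c$, it consists of three constructions in $R^X$ and a claim
about each.
\begin{enumerate}
\item[a)] The join $\nu\Phi_{c,r}$ of $\{u\mid u\sqsubseteq\Phi_{c,r}(u)\}$ is a
fixed point.
\item[b)] Dually, the meet $\mu\Phi_{c,r}$ of
$\{u\mid\Phi_{c,r}(u)\sqsubseteq u\}$ is a fixed point.
\item[c)] The join $p$ of $\{u\mid q\circ u\sqsubseteq m\}$ is a pre-fixed point
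with $q\circ p\sqsubseteq m$. It is the value at $m$ of the right adjoint of
$u\mapsto q\circ u$.
\end{enumerate}
One then applies $q$ to
$b\sqsubseteq\nu\Phi_{c,r}=\mu\Phi_{c,r}\sqsubseteq p$.

Step b) is needed there because $p$ is merely pre-fixed, whereas corecursiveness
speaks of fixed points. Our set $B_m$ is the intersection of the sets in a)
and~c), and its join is a fixed point already. Step b) therefore disappears, and
a) is no longer a separate step, being the case $m=\top$. What remains is one
claim, whose proof is that of a) together with one chain of inequalities.
Fig.~\ref{fig:comparison} summarizes the differences. The saving over the fusion
route is of course smaller than the saving over~\cite{UHH}.

\begin{figure}[t]
\centering\footnotesize
\begin{tabular}{l|c|c|c}
 & \cite{UHH} & fusion route & \S\ref{subsec:proof}\\ \hline\hline
ordinals and cardinals & yes & no & no\\ \hline
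meets in $R^X$ & no & yes & no\\ \hline
least fixed point of $\Phi_{c,r}$ & yes & yes & no\\ \hline
its transfer along $q$ & induction & adjoint & not needed
\end{tabular}
\caption{Ingredients of the three proofs of Thm.~\ref{thm:sound}.}
\label{fig:comparison}
\end{figure}

\begin{remark}[related work]\label{rem:related}
The idea of letting a post-fixed point witness a least fixed point, by way of
corecursiveness, is that of~\cite{UHH}. The case $m=\top$ of
Lem.~\ref{lem:join} is Tarski's construction of the greatest fixed
point~\cite{Tarski}, and our proof follows his.

Each of the two conditions that define $B_m$ is a known invariant. Ad\'amek,
Milius and Moss use the closure properties of post-fixed points in their
presentation of Pataraia's theorem~\cite[Thm.~2.4]{AMM}. They use those of the
set $\{x\mid h(x)\le\mu g\}$ to transfer least fixed points along a map $h$ by
Pataraia induction~\cite[Lem.~2.7]{AMM}. The displayed calculation in
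Lem.~\ref{lem:join} is the usual one in such transfer arguments, and it is also
the successor step of the induction in~\cite{UHH}.

Replacing an ordinal induction by the join of the elements that satisfy an
invariant is a known device, too. The induction rules
\texttt{lfp\_ordinal\_induct} of Isabelle/HOL and \texttt{lfp\_induction} of
Lean's mathlib are proved in this way, for a least fixed point that has been
constructed beforehand. Close in spirit is Taylor's variant of Pataraia's
theorem~\cite{Taylor}, in which a uniqueness condition on fixed points yields a
greatest element and an induction principle for it.

What we have not seen before is the derivation of soundness from a single family
of such joins, indexed by the bound $m$ and shown to be constant.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}
The soundness theorem of~\cite{UHH} comes down to two facts. Every pre-fixed
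bound on truth values determines a homomorphism into the ranking domain, and a
corecursive algebra admits only one. The proof uses just the axioms of a ranking
domain, so it applies to every instance of the theorem. It does not shorten the
task of checking those axioms, corecursiveness in particular, for a given
instance.

Our argument takes the join of a possibly uncountable set of functions.
Measurable functions are not closed under such joins, so the argument does not
carry over unchanged to measurable settings like that of~\cite{TOUH}, which lie
outside Thm.~\ref{thm:sound}. We leave open whether there is an equally direct
proof in those settings, or for nested fixed points.

\end{document}
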